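# A short proof that conditional greedy beats 1/2 with uniform size queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that we wish to choose $k$ items that maximize a coverage function, and may evaluate the function only on sets of exactly $k$ items. Feige and Tennenholtz proved that their conditional greedy algorithm has an approximation ratio above $0.50004$ in this model, although $\frac12$ is the limit for general monotone submodular functions. We give a short proof of their theorem for the same algorithm, with ratio $0.502$ for every $k$. Their case analysis is replaced by an upper bound and a lower bound on a single average. The lower bound comes from the inequality $E[X^2]\ge E[X]^2$.

## 1 Introduction

This note simplifies the analysis of an algorithm of Feige and Tennenholtz [4]. Section 1.1 defines the problem, and Section 1.2 states the result.

### 1.1 Max $k$-coverage

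Let $U$ be a set of $n$ *items* and $M$ a finite set of *elements*. Each item $i$ covers a set $S_i\subseteq M$. For $T\subseteq U$, write $C(T)=\bigcup_{i\in T}S_i$ and $f(T)=|C(T)|$. Given $1\le k\le n$, the problem *max $k$-coverage* asks for a set of $k$ items that maximizes $f$. The maximum is denoted by $\mathrm{opt}$, and we assume that it is positive.

The algorithm sees neither $M$ nor the sets $S_i$. It learns about $f$ through *$k$-queries*, in which it names a set $T$ of exactly $k$ items and is told $f(T)$. In the motivating example of [4], $T$ is a menu of fixed length, and $f(T)$ counts the clients who like something on it.

### 1.2 Results

The conditional greedy algorithm, recalled in Section 2.1, selects items one at a time. It rates each candidate by the expected value of filling the remaining places at random. We prove Theorem 4 of [4] in the following form.

**Theorem 1** *For all $1\le k\le n$, the conditional greedy algorithm makes $O(nk^3\log 2n)$ $k$-queries and returns a solution to max $k$-coverage of expected value at least $0.502\,\mathrm{opt}$.*

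The only outside result that the proof needs is Hoeffding's inequality, which bounds the sampling error.

### 1.3 Related work

With unrestricted value queries, the greedy algorithm has ratio $1-\frac1e$ for every monotone submodular function [7]. With polynomially many $k$-queries, the best ratio for this class tends to $\frac12$ as $k$ grows [4]. Pedramfar and Aggarwal [8] determine the corresponding thresholds for weak diminishing returns and bounded curvature.

The closest work is the proof in [4] that coverage functions escape this barrier, and we know of no other proof. It distinguishes four events, governed by seven auxiliary parameters. If none of the events occurs, it reaches a contradiction using an estimate on drawing balls from an urn, which is asymptotic in $k$.

Several of our ingredients come from that proof. The algorithm and its implementation by sampling are from [4], and our weights $w_\ell(j)$ are the probabilities called $y_j$ there. The two halves of Lemma 4 rest on the observations behind Propositions 9 and 10 of [4], the second of which is the greedy step of [7].

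The simplification has two sources. First, we track the weight of all covered elements, whether or not the optimal solution covers them. This gives one pair of inequalities that holds in every round and can be averaged, so no events are needed. Second, we replace the urn estimate by a comparison between the two halves of a product (Lemma 3(b)).

Reading the method of conditional expectations as a greedy rule with changing weights is an old idea [3], and it is used for another covering problem in [1]. A greedy potential whose weights grow with time appears in the distorted greedy algorithm [5]. Feeding the bounds of a $\frac12$ analysis back into that analysis is similar in spirit to the treatment of online submodular welfare in [2].

## 2 Proofs

### 2.1 The conditional greedy algorithm

For $T\subseteq U$ with $|T|\le k$, let $V(T)$ be the expectation of $f(S)$, where $S$ is uniform among the sets of $k$ items that contain $T$. The algorithm is as follows.

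1. Set $T_0=\emptyset$.
2. In round $\ell=1,\dots,k$, estimate $V(T_{\ell-1}\cup\{i\})$ for each $i\notin T_{\ell-1}$. Obtain $T_\ell$ by adding to $T_{\ell-1}$ any item with the largest estimate.
3. Return $T_k$.

Each estimate is the average of $N$ $k$-queries, made on fresh independent uniform supersets of $T_{\ell-1}\cup\{i\}$. For $\eta\ge0$, call a run *$\eta$-accurate* if in every round
$$V(T_\ell)\ \ge\ \max_{i\notin T_{\ell-1}}V(T_{\ell-1}\cup\{i\})-\eta\,\mathrm{opt}.$$

**Proposition 2** *Let $\eta,\gamma\in(0,1)$ and $N=\lceil 2\eta^{-2}\ln(2nk/\gamma)\rceil$. Then the run is $\eta$-accurate with probability at least $1-\gamma$.*

**Proof.** Hoeffding's inequality [6] states that an average of $N$ independent variables in $[0,B]$ differs from its mean by more than $tB$ with probability at most $2e^{-2Nt^2}$. All replies lie in $[0,\mathrm{opt}]$. Hence, conditioned on the earlier rounds, an estimate errs by more than $\frac\eta2\mathrm{opt}$ with probability at most $\frac{\gamma}{nk}$. There are at most $nk$ estimates, and if none errs by this much then the run is $\eta$-accurate. ■

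### 2.2 Weights on the elements

Suppose that element $j$ is covered by $p_j$ of the $n$ items. For $0\le t<k$ and $0\le\ell\le k$, define
$$a_t(j)=\max\Big\{0,\ 1-\frac{p_j}{n-t}\Big\},\qquad w_\ell(j)=\prod_{t=\ell}^{k-1}a_t(j).$$
For $A\subseteq M$, write $w_\ell(A)=\sum_{j\in A}w_\ell(j)$.

**Lemma 3** *For every $1\le\ell\le k$ and $j\in M$:*

*(a) $0\le w_{\ell-1}(j)\le w_\ell(j)\le w_k(j)=1$.*

*(b) $w_\ell(j)\ge w_h(j)^2$, where $h=\lfloor (k+\ell)/2\rfloor$.*

*(c) Every set $T$ of $\ell$ items satisfies $V(T)=\big(|M|-w_\ell(M)\big)+w_\ell(C(T))$.*

**Proof.** The factors $a_t(j)$ lie in $[0,1]$, which gives (a).

For (b), write $w_\ell(j)=a_\ell(j)\cdots a_{h-1}(j)\cdot w_h(j)$. There are $h-\ell$ factors in front, and $w_h(j)$ has $k-h\ge h-\ell$ factors. Since $a_t(j)$ is nonincreasing in $t$, each factor in front is at least as large as each factor of $w_h(j)$. So the product in front is at least $w_h(j)$.

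For (c), complete $T$ by adding uniformly random new items one at a time. If the current set has $t$ items and misses $j$, then the next item also misses $j$ with probability $a_t(j)$. Thus an element $j\notin C(T)$ remains uncovered with probability $w_\ell(j)$, and $V(T)=|M|-w_\ell(M\setminus C(T))$. ■

The term $|M|-w_\ell(M)$ in (c) does not depend on $T$. Hence round $\ell$ is an ordinary greedy step for coverage with weights $w_\ell$.

### 2.3 Analysis of the algorithm

Fix an $\eta$-accurate run, and put $C_\ell=C(T_\ell)$. Let $O$ be the set of elements covered by an optimal solution, so that $|O|=\mathrm{opt}$. Define
$$W_\ell=\frac{w_\ell(O)}{\mathrm{opt}},\qquad g_\ell=\frac{w_\ell(C_\ell)}{\mathrm{opt}}+\ell\eta,\qquad \delta=1-g_k.$$
The term $\ell\eta$ absorbs the sampling error, and one may take $\eta=0$ on a first reading. We have $g_0=0$ and $g_k=f(T_k)/\mathrm{opt}+k\eta$. The goal is therefore to bound $\delta$ by a constant below $\frac12$.

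**Lemma 4** *For every $1\le\ell\le k$,*
$$\delta\ \le\ W_\ell-g_\ell\ \le\ (k-1)(g_\ell-g_{\ell-1}).\tag{1}$$

**Proof.** In each round $t$, the value $V(T_{t-1})$ is the average of $V(T_{t-1}\cup\{i\})$ over $i\notin T_{t-1}$. Hence $V(T_t)\ge V(T_{t-1})-\eta\,\mathrm{opt}$. Since weights are at most 1, we also have $|M|-w_\ell(M)\ge|O|-w_\ell(O)$. Using $V(T_k)=f(T_k)$ and Lemma 3(c), we obtain
$$g_k\ \ge\ \frac{V(T_\ell)}{\mathrm{opt}}+\ell\eta\ \ge\ 1-W_\ell+g_\ell.$$
This is the left inequality.

The $k$ optimal items together cover $O\setminus C_{\ell-1}$, so one of them, say $i$, satisfies
$$w_\ell(S_i\setminus C_{\ell-1})\ \ge\ \tfrac1k\big(w_\ell(O)-w_\ell(C_{\ell-1})\big).$$
If $i\in T_{\ell-1}$, then the left side is 0, and any item outside $T_{\ell-1}$ may take the place of $i$. By Lemma 3(c) and the accuracy of the run,
$$w_\ell(C_\ell)+\eta\,\mathrm{opt}\ \ge\ \big(1-\tfrac1k\big)\,w_\ell(C_{\ell-1})+\tfrac1k\,w_\ell(O).$$
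Divide by $\mathrm{opt}$, add $(\ell-1)\eta$ to both sides, and use $w_\ell(C_{\ell-1})\ge w_{\ell-1}(C_{\ell-1})$. This gives $g_\ell\ge(1-\frac1k)g_{\ell-1}+\frac1kW_\ell$, which rearranges to the right inequality. ■

Here is the idea of the remaining step. If $\delta=\frac12$ and $k$ is large, then (1) forces $W_\ell$ to rise almost linearly from $\frac12$ to $1$. By Lemma 3(b), however, weights that average $\frac34$ at halftime must have averaged at least $\frac9{16}$ at the start. The proof makes this comparison for a random round.

**Lemma 5** *Every $\eta$-accurate run satisfies $f(T_k)\ge(0.5028-k\eta)\,\mathrm{opt}$.*

**Proof.** We need to show that $\delta\le0.4972$. We may assume that $\delta>0$, and then (1) implies that $k\ge2$. By (1), each increment $g_\ell-g_{\ell-1}$ is at least $\frac{\delta}{k-1}$. Summing increments from either end gives
$$\frac{\ell}{k-1}\,\delta\ \le\ g_\ell\ \le\ g_k-\frac{k-\ell}{k-1}\,\delta.\tag{2}$$
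Choose $\ell\in\{1,\dots,k\}$ and $j\in O$ uniformly and independently, and let $h=\lfloor(k+\ell)/2\rfloor$. We bound $E[W_\ell]$ from both sides.

*Upper bound.* We have $E[k-\ell]=\frac{k-1}2$ and $E[g_\ell-g_{\ell-1}]=\frac{g_k}{k}$. The right inequalities in (1) and (2) give
$$E[W_\ell]\ \le\ E[g_\ell]+g_k\ \le\ 2g_k-\frac\delta2\ =\ 2-\frac52\delta.$$

*Lower bound.* Since $h\ge\frac{k+\ell-1}2$, we have $E[h]\ge\frac{3k-1}4\ge\frac34(k-1)$. The left inequalities in (1) and (2), applied to round $h$, give $E[W_h]\ge\delta+E[g_h]\ge\frac74\delta$. By Lemma 3(b),
$$E[W_\ell]\ =\ E[w_\ell(j)]\ \ge\ E[w_h(j)^2]\ \ge\ E[w_h(j)]^2\ =\ E[W_h]^2\ \ge\ \Big(\frac74\delta\Big)^2.$$

Together, the two bounds say that
$$\Big(\frac74\delta\Big)^2\ \le\ 2-\frac52\delta.$$
This fails at $\delta=\frac12$, where it reads $\frac{49}{64}\le\frac{48}{64}$. It fails for every $\delta\ge0.4972$ as well, because the left side is then at least $0.8701^2>0.757$ and the right side is at most $0.757$. ■

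We can now prove Theorem 1.

**Proof.** Apply Proposition 2 with $\eta=10^{-4}/k$ and $\gamma=10^{-4}$. The algorithm makes at most $nkN=O(nk^3\log 2n)$ queries. By Lemma 5 and the nonnegativity of $f$, its output has expected value at least $0.9999\cdot0.5027\,\mathrm{opt}>0.502\,\mathrm{opt}$. ■

## 3 Discussion

Summing the outer inequality of (1) over all rounds gives $g_k\ge\frac k{2k-1}$, the familiar guarantee of local search [7]. The constant gain over $\frac12$ comes from Lemma 3(b).

### 3.1 Robustness of the proof

Lemma 5 is a deterministic statement and allows arbitrary tie breaking. If the conditional expectations are known exactly, it gives ratio $0.5028$ on every run. If instead an adversary may alter each reply by up to $\epsilon\,\mathrm{opt}$, then each estimate moves by at most that amount. With probability at least $1-\gamma$ the run is then $(\eta+2\epsilon)$-accurate, so the guarantee drops by at most $2k\epsilon$. This quantifies a remark in Section 3.1 of [4].

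### 3.2 The exact ratio

We chose the argument for its brevity and did not optimize the constant. Proposition 8 of [4] gives an upper bound of $0.582$ on the ratio of the algorithm, so a gap remains.

**Question 6** *What is the worst case ratio of conditional greedy for max $k$-coverage?*

Feige and Tennenholtz also ask whether some other polynomial time algorithm attains $1-\frac1e$ using only $k$-queries. Our proof does not address that question.

## References

[1] Abrams, Z., Goel, A., and Plotkin, S. 2004. Set $k$-cover algorithms for energy efficient monitoring in wireless sensor networks. In *IPSN-2004*. arXiv:cs/0311030.

[2] Buchbinder, N., Feldman, M., Filmus, Y., and Garg, M. 2019. Online submodular maximization: beating 1/2 made simple. In *IPCO-2019*. arXiv:1807.05529.

[3] Erdős, P. and Selfridge, J. L. 1973. On a combinatorial game. *Journal of Combinatorial Theory, Series A 14(3),* 298–301.

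[4] Feige, U. and Tennenholtz, M. 2017. Optimization with uniform size queries. *Algorithmica 78.* doi:10.1007/s00453-016-0162-7. Numbering refers to the manuscript of May 7, 2015.

[5] Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. 2019. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In *ICML-2019*.

[6] Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58(301),* 13–30.

[7] Nemhauser, G., Wolsey, L., and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming 14,* 265–294.

[8] Pedramfar, M. and Aggarwal, V. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
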